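# Distance vectors are Euclidean up to a factor of √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance vector clustering compares two objects through their distances to all the remaining objects, and passes this dissimilarity to methods, such as Ward's, that were designed for points in a Euclidean space. We ask how far from Euclidean the dissimilarity can be. The worst possible distortion is exactly $\sqrt2$, for every sample size $N\ge4$. The upper bound is achieved by filling in the diagonal of the distance matrix. One diagonal, computable in $O(N^3)$ operations, serves all $\ell_q$ versions of the dissimilarity at once, including the mean absolute difference of distances. For block matrices with blocks of size at least $n$, a class that contains the high-dimensional limits, the exact worst case is $\sqrt{2n/(2n-1)}$.

## 1. Introduction

In high-dimension, low-sample size (HDLSS) data, the nearest neighbour of an object may belong to another cluster (Hall et al., 2005). Terada (2013) therefore proposed to compare objects $i$ and $j$ by
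$$
\xi_{ij}=\Big\{\sum_{t\ne i,j}(a_{it}-a_{jt})^2\Big\}^{1/2},
$$
where $A=(a_{ij})$ is the distance matrix or the inner product matrix of the data. He proved label consistency for $k$-means type and hierarchical methods based on this idea. Sarkar and Ghosh (2020) developed the $\ell_1$ version, the mean absolute difference of distances (MADD). The same kind of formula measures structural equivalence in social networks (Burt, 1976; Wasserman and Faust, 1994, Chapter 9).

Ward's method and $k$-means rest on sums of squares, so it is natural to ask whether $\Xi=(\xi_{ij})$ is Euclidean. The formula suggests that it is. However, the two deleted coordinates change with the pair, and no fixed vector represents an object. Gower and Legendre (1986) studied this question for many classical dissimilarities, but it does not seem to have been raised for $\Xi$.

The closest result we know is the triangle inequality for MADD (Sarkar and Ghosh, 2020, Lemma 2). Through Bourgain (1985), it gives an embedding with distortion $O(\log N)$. Any dissimilarity can be made Euclidean by adding a constant (Cailliez, 1983), but this gives no relative control of small dissimilarities. Replacing the diagonal of a matrix is also a familiar device (Scheinerman and Tucker, 2010; Zhang et al., 2022). There it is used to fit a low-rank model, whereas we assume no model.

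In this study, we show that $\Xi$ need not be Euclidean, even in the HDLSS limit of a Gaussian mixture. We then prove that the diagonal of every symmetric matrix can be chosen so that the ordinary distance between rows $i$ and $j$ lies between $\xi_{ij}$ and $\sqrt2\,\xi_{ij}$, for all pairs simultaneously. No embedding of any kind has a better worst case.

Section 2 fixes the notation and gives non-Euclidean examples. Section 3 contains the algorithm, the main result (Proposition 1), and its consequences for clustering. Section 4 determines the optimal constants, and Section 5 gives an application to the exclusion process.

## 2. Preliminaries and difficulty of treating distance vectors as points

Let $N\ge3$ be the sample size and $p$ the dimension. Write $D=(d_{ij})$ for the Euclidean distance matrix and $S=(s_{ij})$ for the inner product matrix of the centred data. For a real symmetric $N\times N$ matrix $A$ and $1\le q<\infty$, put
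$$
\xi_q(i,j)=\Big(\sum_{t\ne i,j}|a_{it}-a_{jt}|^q\Big)^{1/q}.
$$
Thus $\xi_{ij}=\xi_2(i,j)$, and MADD is $\xi_1(i,j)/(N-2)$. These quantities do not depend on the diagonal of $A$. They are also unchanged when a constant is added to all entries.

The *distortion* $\kappa_q(A)$ is the infimum of the numbers $\kappa\ge1$ for which there are points $z_1,\dots,z_N\in\ell_q$ with
$$
\xi_q(i,j)\le\|z_i-z_j\|_q\le\kappa\,\xi_q(i,j)\qquad\text{for all }i,j.
$$
We call $\Xi$ *Euclidean* if this is possible with $q=2$ and $\kappa=1$. In that case
$$
\sum_{i,j}y_iy_j\xi_{ij}^2=-2\Big\|\sum_iy_iz_i\Big\|_2^2\le0\qquad\text{whenever }\sum_iy_i=0. \tag{1}
$$

In the HDLSS setting, matrices that come from data are as general as arbitrary symmetric matrices.

**Lemma 1.** *Let $B$ be symmetric and $p\ge N-1$. For small $\varepsilon>0$, there is a data set in $\mathbb R^p$ with $d_{ij}=1+\varepsilon b_{ij}$ for all $i\neq j$, and one with $s_{ij}=-1/N+\varepsilon b_{ij}$ for all $i\ne j$.*

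*Proof.* Let $H=I-\mathbf 1\mathbf 1^T/N$. Let $E$ have zero diagonal and off-diagonal entries $(1+\varepsilon b_{ij})^2$. The symmetric matrices $-HEH/2$ and $H+\varepsilon\{B-\operatorname{diag}(B\mathbf 1)\}$ annihilate $\mathbf 1$, and they tend to $H/2$ and $H$ as $\varepsilon\to0$. For small $\varepsilon$ they are therefore positive semidefinite of rank $N-1$. They are the Gram matrices of the two required data sets. ∎

**Example 1.** Take the points $(0,0)$, $(3,4)$, $(0,4)$, $(3,0)$, in this order, and let $A=D$. Then
$$
\xi_{12}^2=\xi_{23}^2=\xi_{34}^2=\xi_{41}^2=2,\qquad \xi_{13}^2=\xi_{24}^2=8,
$$
and (1) fails for $y=(1,-1,1,-1)$. Computed from $\Xi$, the total sum of squares is $6$, while the within-cluster sum of squares of $\{1,3\},\{2,4\}$ is $8$. The between-cluster sum of squares is thus negative.

The failure persists in high dimension, whatever the cluster sizes.

**Example 2.** Draw $n_k$ independent points from $N_p(\mu_k\mathbf 1,\sigma^2I_p)$ for $k=1,\dots,4$, where the real numbers $\mu_k$ are distinct. After a translation, $\sum_kn_k\mu_k=0$. Put $V=\sum_kn_k\mu_k^2>0$. The Vandermonde matrix is invertible, so there is $y\in\mathbb R^4$ with
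$$
\sum_ky_k=0,\quad\sum_ky_k\mu_k=1,\quad\sum_ky_k\mu_k^2=0,\quad\sum_ky_k\mu_k^3=V.
$$
Let $A=S$ and $p\to\infty$. For distinct objects $i,j$ in clusters $k,l$, we have $s_{ij}/p\to\mu_k\mu_l-\sigma^2/N$ in probability. Hence
$$
\xi_{ij}^2/p^2\to(\mu_k-\mu_l)^2(V-\mu_k^2-\mu_l^2).
$$
Place the weight $y_k$ on one object of cluster $k$. The left side of (1), divided by $p^2$, tends to $-2V+4V>0$. So $\Xi$ is non-Euclidean with probability tending to one.

The same holds for $A=D$ if $\sigma$ is large enough. Indeed, $d_{ij}/\sqrt p$ tends to $\{2\sigma^2+(\mu_k-\mu_l)^2\}^{1/2}$. After a shift and a rescaling, this tends to $(\mu_k-\mu_l)^2$ as $\sigma\to\infty$. For that matrix the left side of (1) equals $-8V+16V>0$.

## 3. Completed distance vectors

### 3.1 Main idea and algorithm of diagonal completion

For $c\in\mathbb R^N$, let $\tilde a_i$ be row $i$ of $A$ with its diagonal entry replaced by $c_i$. We call it a *completed distance vector*. By the symmetry of $A$, for $i\neq j$,
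$$
\|\tilde a_i-\tilde a_j\|_q^q=\xi_q(i,j)^q+|c_i-a_{ij}|^q+|c_j-a_{ij}|^q. \tag{2}
$$
We must therefore choose $N$ numbers so that, for each of the $\binom N2$ pairs, the two restored terms are controlled by the retained ones. In Example 1, the choice $c_i=4$ turns the rows into the vertices of a square. The three-object case is the basis of the general argument.

**Example 3.** Label three objects so that $a_{12}\le a_{23}\le a_{13}$. Put $u=a_{23}-a_{12}$ and $v=a_{13}-a_{23}$, and choose
$$
c_1=a_{12}+a_{13}-a_{23},\qquad c_2=a_{12},\qquad c_3=a_{13}.
$$
For the pairs $12$, $13$, $23$, the restored differences are $(v,0)$, $(u,0)$, $(u,v)$, and the retained differences are $v$, $u$, $u+v$. Thus
$$
|c_i-a_{ij}|+|c_j-a_{ij}|=|a_{it}-a_{jt}|\qquad\text{whenever }\{i,j,t\}=\{1,2,3\}. \tag{3}
$$

For general $N$, let $m_{ij}\ge m'_{ij}$ be the two largest of the numbers $|a_{it}-a_{jt}|$, $t\ne i,j$, counted with multiplicity. Set $m'_{ij}=0$ if $N=3$. We require
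$$
|c_i-a_{ij}|\le m_{ij},\qquad |c_i-a_{ij}|+|c_j-a_{ij}|\le m_{ij}+m'_{ij}\qquad\text{for all }i\ne j. \tag{4}
$$
This leads to the following algorithm.

**Step 1.** Compute $A=D$ (or $S$) and the numbers $m_{ij},m'_{ij}$.

**Step 2.** Find a solution $c$ of (4).

**Step 3.** Apply any clustering method for points to $\tilde a_1,\dots,\tilde a_N$.

### 3.2 Theoretical properties

#### 3.2.1 Existence and distortion

Different triples ask for different values of $c_i$, so it is not evident that Step 2 can be carried out. The following quantitative form of Helly's theorem on the line allows us to combine the triples.

**Lemma 2.** *Let $g_1,\dots,g_r:\mathbb R\to[0,\infty)$ be convex functions, each of which has a zero. Then*
$$
\min\sum_jg_j\le\sum_{j<k}\min(g_j+g_k).
$$

*Proof.* Each $g_j$ is monotone on either side of a zero, so the minima exist. Let $x$ minimize $\sum_jg_j$. There are subgradients $\gamma_j$ of $g_j$ at $x$ with $\sum_j\gamma_j=0$. If $\gamma_j=0$, then $g_j(x)=0$. We may therefore assume that $\Gamma=\sum_{\gamma_j>0}\gamma_j=\sum_{\gamma_k<0}|\gamma_k|$ is positive.

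If $\gamma_j>0>\gamma_k$, the convex function $(|\gamma_k|g_j+\gamma_jg_k)/\Gamma$ is at most $g_j+g_k$ and has subgradient zero at $x$. Hence
$$
\min(g_j+g_k)\ge\frac{|\gamma_k|}{\Gamma}g_j(x)+\frac{\gamma_j}{\Gamma}g_k(x).
$$
Summed over all such pairs, the right side is $\sum_{\gamma_j\ne0}g_j(x)=\sum_jg_j(x)$. ∎

Let $\Psi$ be the class of convex nondecreasing functions $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. They satisfy $\psi(u)+\psi(v)\le\psi(u+v)$. Let $J$ be the smallest closed interval containing the off-diagonal entries of $A$.

**Lemma 3.** *For any functions $\psi_{ij}=\psi_{ji}\in\Psi$, there is $c\in J^N$ such that*
$$
\sum_{i<j}\big\{\psi_{ij}(|c_i-a_{ij}|)+\psi_{ij}(|c_j-a_{ij}|)\big\}\le\sum_{i<j}\sum_{t\ne i,j}\psi_{ij}(|a_{it}-a_{jt}|).
$$

*Proof.* Put $g_{ij}(x)=\psi_{ij}(|x-a_{ij}|)$. The left side is $\sum_i\sum_{j\ne i}g_{ij}(c_i)$. Choose each $c_i$ to minimize its own sum over $\mathbb R$; a minimizer exists in $J$. By Lemma 2, the left side is then at most
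$$
\sum_i\ \sum_{j<k,\ j,k\ne i}\min(g_{ij}+g_{ik}).
$$
Group these terms by the triple $T=\{i,j,k\}$. Let $(c_i^T)_{i\in T}$ be the solution of Example 3 for $T$, and bound each minimum by its value at $c_i^T$. By (3) and superadditivity, the three terms belonging to $T$ sum to at most
$$
\sum_{\{i,j\}\subset T}\big\{\psi_{ij}(|c_i^T-a_{ij}|)+\psi_{ij}(|c_j^T-a_{ij}|)\big\}\le\sum_{\{i,j\}\subset T}\psi_{ij}(|a_{it}-a_{jt}|),
$$
where $t$ is the third element of $T$. Summation over $T$ proves the lemma. ∎

We can now prove the main result.

**Proposition 1.** *For every real symmetric matrix $A$, the system (4) has a solution, and one can be found in $O(N^3)$ arithmetic operations. Every solution satisfies, for all $i\ne j$ and all $1\le q<\infty$,*
$$
\xi_q(i,j)^q\ \le\ \|\tilde a_i-\tilde a_j\|_q^q\ \le\ \xi_q(i,j)^q+m_{ij}^q+(m'_{ij})^q\ \le\ 2\,\xi_q(i,j)^q. \tag{5}
$$
*In particular, $\kappa_q(A)\le2^{1/q}$.*

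*Proof. Existence.* Let $\phi_\lambda(x)=\max(x-\lambda,0)$. For $i<j$ and $\lambda\in\{m_{ij},m'_{ij}\}$, define the convex function
$$
F_{ij\lambda}(c)=\phi_\lambda(|c_i-a_{ij}|)+\phi_\lambda(|c_j-a_{ij}|)-\sum_{t\ne i,j}\phi_\lambda(|a_{it}-a_{jt}|).
$$
Let $F(c)$ be the vector of all these values.

Suppose that no $c\in J^N$ satisfies $F(c)\le0$ coordinatewise. The set
$$
\{z: z\ge F(c)\text{ for some }c\in J^N\}
$$
then omits the origin. It is convex, and it is closed because $J^N$ is compact. Strict separation gives coefficients $w_{ij\lambda}$ with $\sum w_{ij\lambda}F_{ij\lambda}(c)>0$ for all $c\in J^N$. The coefficients are nonnegative, since the set is stable under increasing any coordinate. This contradicts Lemma 3 with $\psi_{ij}=\sum_\lambda w_{ij\lambda}\phi_\lambda$.

Hence $F(c)\le0$ for some $c$. For $\lambda=m_{ij}$, the sum over $t$ vanishes, which gives the first inequality of (4) for both $c_i$ and $c_j$. For $\lambda=m'_{ij}$, the sum equals $m_{ij}-m'_{ij}$. Together with $\phi_\lambda(x)\ge x-\lambda$, this gives the second inequality.

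*Distortion.* Fix a pair and drop the indices of $m_{ij},m'_{ij}$. Let $u\ge v$ be the two restored differences, so that $u\le m$ and $u+v\le m+m'$. By (2), it suffices to show that $u^q+v^q\le m^q+(m')^q$. This is clear if $v\le m'$. Otherwise put $h=v-m'>0$. Since $u\ge m'$ and $u+h\le m$, convexity gives
$$
v^q-(m')^q\le(u+h)^q-u^q\le m^q-u^q.
$$

*Computation.* We use a standard doubling of variables (see Miné, 2006). The system (4) consists of $O(N^2)$ inequalities of the form $\epsilon c_i+\epsilon'c_j\le b$, with signs $\epsilon,\epsilon'$ and with $i=j$ allowed. Introduce variables $x_i^+,x_i^-$, and replace each inequality by
$$
x_i^{\epsilon}-x_j^{-\epsilon'}\le b,\qquad x_j^{\epsilon'}-x_i^{-\epsilon}\le b.
$$
A solution $c$ of (4) gives the solution $x_i^\pm=\pm c_i$. Conversely, averaging the two inequalities shows that any solution $x$ gives the solution $c_i=(x_i^+-x_i^-)/2$ of (4). The new system consists of $O(N^2)$ difference constraints on $2N$ variables, so the Bellman–Ford algorithm solves it in $O(N^3)$ operations. Computing all $m_{ij},m'_{ij}$ also takes $O(N^3)$ operations. ∎

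The completion thus has the same order of cost as the direct computation of $\Xi$. The middle bound in (5) also adapts to the data. If no single object contributes more than a fraction $\theta$ of any $\xi_{ij}^2$, then $\kappa_2(A)\le\sqrt{1+2\theta}$.

#### 3.2.2 $K$-means type

Let $\mathcal C=\{C_1,\dots,C_K\}$ be a partition with $n_k=|C_k|$, and put
$$
W_\Xi(\mathcal C)=\sum_k\frac1{n_k}\sum_{\{i,j\}\subset C_k}\xi_{ij}^2,\qquad
Q(\mathcal C)=\sum_k\min_{z\in\mathbb R^N}\sum_{i\in C_k}\sum_{t\ne i}(a_{it}-z_t)^2.
$$
The first is the criterion of Ward's method applied to $\Xi$. The second is Terada's $k$-means type criterion, written with optimal centres and with each object charged to its own cluster. Let $W(\mathcal C)$ be the ordinary within-cluster sum of squares of the completed vectors of Proposition 1.

**Proposition 2.** *For all $K$ and all partitions,*
$$
W_\Xi(\mathcal C)\le Q(\mathcal C)\le W(\mathcal C)\le2W_\Xi(\mathcal C).
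$$
*Hence a partition into $K$ clusters that minimizes $W$ within a factor $\rho$ minimizes both $Q$ and $W_\Xi$ within a factor $2\rho$.*

*Proof.* The sum of squares of $r$ numbers about their mean is $1/r$ times the sum of their squared pairwise differences. Apply this to $(a_{it})_{i\in C_k\setminus\{t\}}$, use $r\le n_k$, and sum over $t$ and $k$. This gives the first inequality. The second holds because $Q$ omits nonnegative terms from $W$. The third follows from the same identity and (5). ∎

Thus any approximation algorithm for ordinary $k$-means applies to both criteria, at the cost of a factor of two.

#### 3.2.3 Hierarchical clustering type

Now let $C_1,\dots,C_K$ be the true clusters, and let $p\to\infty$ with $N$ fixed. Hall et al. (2005) give moment and mixing conditions under which
$$
d_{ij}^2/p\ \xrightarrow{\ \mathbb P\ }\ \delta_{kl}^2+\sigma_k^2+\sigma_l^2\qquad(i\in C_k,\ j\in C_l,\ i\ne j). \tag{6}
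$$
Here $\sigma_k^2$ is the limiting average variance in cluster $k$, and $\delta_{kl}^2$ is the limiting average squared difference of the means. The completion retains Terada's consistency conditions. Its diagonal also estimates the scale of each object's cluster without using the labels.

**Proposition 3.** *Assume (6) and $n_k\ge2$ for all $k$, and let $c$ solve (4).*

*a) If $A=D$, then $c_i/\sqrt p\to\sqrt2\,\sigma_k$ in probability for $i\in C_k$.*

*b) Suppose that $A=D$ and each pair $k\ne l$ has $\sigma_k\ne\sigma_l$ or $\delta_{kl}>0$, or that $A=S$ and each pair $k\ne l$ has $\delta_{kl}>0$. Then, with probability tending to one, every within-cluster distance between completed vectors is smaller than every between-cluster distance.*

*Proof.* Rescale $A$ to $D/\sqrt p$ or $S/p$, and rescale $c$ likewise. Double centring gives $s_{ij}=-d_{ij}^2/2+r_i+r_j$, where $r_i/p$ has a limit that depends only on the cluster of $i$. In both cases, therefore, the off-diagonal entries converge in probability to numbers $b_{kl}$ that depend only on the clusters.

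Suppose that all off-diagonal entries are within $\varepsilon$ of their limits. For distinct $i,j\in C_k$ we have $m_{ij}\le2\varepsilon$, and (4) gives $|c_i-b_{kk}|\le3\varepsilon$. This proves a). It also shows that all completed vectors of a cluster have the same limit.

If clusters $k$ and $l$ share that limit, then $b_{kk}=b_{kl}=b_{ll}$. For $D$, this forces $\sigma_k=\sigma_l$ and $\delta_{kl}=0$. For $S$, it forces $\delta_{kl}^2=b_{kk}+b_{ll}-2b_{kl}=0$. This proves b). ∎

## 4. Worst-case study

We next show that the constant of Proposition 1 is optimal, and determine how it improves in the presence of exact clusters. Call $A$ an *$n$-block matrix* if the objects fall into groups $C_k$ of sizes $n_k\ge n$ such that $a_{ij}=b_{kl}$ for all distinct $i\in C_k$ and $j\in C_l$. Every symmetric matrix is a $1$-block matrix. The HDLSS limits in Section 3.2.3 are $n$-block matrices with $n=\min_kn_k$.

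**Proposition 4.** *Every $n$-block matrix satisfies*
$$
\kappa_q(A)\le\Big(\frac{2n}{2n-1}\Big)^{1/q}\qquad(1\le q<\infty).
$$
*For every $n\ge1$ and $q\ge2$, equality holds for some distance matrix and some inner product matrix with $N=4n$. For $n=1$, it holds for such matrices of every size $N\ge4$.*

*Proof. Upper bound.* By Proposition 1 we may assume $n\ge2$. The dissimilarity vanishes within groups, and for $i\in C_k$, $j\in C_l$, $k\ne l$,
$$
\xi_q(i,j)^q=\sum_{h\ne k,l}n_h|b_{kh}-b_{lh}|^q+(n_k-1)|b_{kk}-b_{kl}|^q+(n_l-1)|b_{ll}-b_{kl}|^q. \tag{7}
$$
With at most two groups the distortion is $1$. Otherwise, let $c$ be given by Proposition 1 for the matrix $(b_{kl})$, and put
$$
e_k=\frac{n\,c_k+(n-1)\,b_{kk}}{2n-1}.
$$
Take one row of $A$ from group $k$, replace its diagonal entry by $e_k$, and call it $z_k$. Send every object of $C_k$ to $z_k$. By (2), convexity, (5) for $(b_{kl})$, and (7),
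$$
\begin{aligned}
0\le\|z_k-z_l\|_q^q-\xi_q(i,j)^q&=|e_k-b_{kl}|^q+|e_l-b_{kl}|^q\\
&\le\frac{n\sum_{h\ne k,l}|b_{kh}-b_{lh}|^q+(n-1)\big(|b_{kk}-b_{kl}|^q+|b_{ll}-b_{kl}|^q\big)}{2n-1}\\
&\le\frac{\xi_q(i,j)^q}{2n-1}.
\end{aligned}
$$

*Lower bound.* We use the quadrilateral argument of Enflo (1969). For real $x_1,\dots,x_4$, with indices modulo $4$,
$$
\sum_k(x_k-x_{k+1})^2-(x_1-x_3)^2-(x_2-x_4)^2=(x_1-x_2+x_3-x_4)^2\ge0.
$$
For $q\ge2$, comparison of the $\ell_2$ and $\ell_q$ norms then gives
$$
|x_1-x_3|^q+|x_2-x_4|^q\le\Big\{\sum_k(x_k-x_{k+1})^2\Big\}^{q/2}\le2^{q-2}\sum_k|x_k-x_{k+1}|^q. \tag{8}
$$
By summing over coordinates, the outer inequality also holds for points of $\ell_q$.

Take four groups of size $n$ and
$$
(b_{kl})=\begin{pmatrix}0&1&0&-1\\1&0&-1&0\\0&-1&0&1\\-1&0&1&0\end{pmatrix}. \tag{9}
$$
By (7), $\xi_q^q$ equals $4n-2$ between cyclically consecutive groups and $2n\cdot2^q$ between opposite groups. Apply (8) to one object from each group. An embedding with distortion $\kappa$ must satisfy
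$$
2\cdot2n\cdot2^q\le2^{q-2}\cdot4\,\kappa^q(4n-2),
$$
that is, $\kappa^q\ge2n/(2n-1)$.

For $n=1$, adding zero rows and columns does not change the dissimilarities among the first four objects, so every $N\ge4$ is covered. Lemma 1 turns these matrices into data sets. ∎

For $1\le q<2$, the factor $2^{1/q}$ is still optimal among diagonal completions. Take $N=3$ with $a_{12}=1$, $a_{13}=-1$ and $a_{23}=0$. Then $\xi_q(1,2)=\xi_q(1,3)=1$, while one of $|c_1-1|$ and $|c_1+1|$ is at least $1$.

We have not determined the best constant over all embeddings in this range, but for MADD it exceeds $1$. Let $A$ be the adjacency matrix of the $7$-cycle. For $i\neq j$, the value $\xi_1(i,j)$ is $4$ if $i-j\equiv\pm3\pmod 7$ and $2$ otherwise. The vector $y_j=\cos(4\pi j/7)$ sums to zero and is an eigenvector of $(\xi_1(i,j))$ with eigenvalue $4\cos(2\pi/7)-2>0$. This is impossible for $\ell_1$ distances, which are squared Euclidean distances and so obey the inequality in (1).

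## 5. Application to the two-particle exclusion process

The off-diagonal part of a symmetric matrix is a function $f$ on two-element subsets. For nonnegative weights $w_{ij}$, put
$$
\mathcal E_{w,q}(f)=\sum_{i<j}w_{ij}\sum_{t\ne i,j}\big|f(\{i,t\})-f(\{j,t\})\big|^q=\sum_{i<j}w_{ij}\,\xi_q(i,j)^q.
$$
For $q=2$ this is, up to normalization, the Dirichlet form of the symmetric exclusion process with two particles and rates $w_{ij}$.

Comparisons between such forms have been derived from the octopus inequality of Caputo et al. (2010) by Alon and Kozma (2020), Hermon and Salez (2021), and Hermon et al. (2026). Those results allow any number of particles, and compare a graph with the complete graph or with its own multi-step transition kernels. For two particles, Proposition 1 gives the optimal constant for arbitrary pairs of graphs.

**Proposition 5.** *Let $q\ge1$, and let $v,w$ be nonnegative weights such that*
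$$
\sum_{i<j}v_{ij}|x_i-x_j|^q\le\sum_{i<j}w_{ij}|x_i-x_j|^q\qquad\text{for all }x\in\mathbb R^N.
$$
*Then $\mathcal E_{v,q}(f)\le2\,\mathcal E_{w,q}(f)$ for all $f$. For $q\ge2$, the constant $2$ cannot be reduced.*

*Proof.* Apply the hypothesis to each column of the completed matrix, add the results, and use (5). For optimality, let $v=1$ on the two diagonals of a $4$-cycle and $w=2^{q-2}$ on its four sides, with all other weights zero. The hypothesis is (8). The matrix (9) gives $\mathcal E_{v,q}=2^{q+2}$ and $\mathcal E_{w,q}=2^{q+1}$. ∎

## 6. Conclusion

The distance vector dissimilarity need not be Euclidean, and its worst distortion is exactly $\sqrt2$. The corners of a $3\times4$ rectangle already attain this value. A suitable diagonal turns the rows of the distance matrix into points that meet the bound for every data set. These points preserve the sum-of-squares criteria within a factor of two and retain the HDLSS consistency conditions.

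Two questions remain open: the optimal distortion over all embeddings for $1\le q<2$, and whether the constant $2$ in Proposition 5 remains valid for more than two particles.
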